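# The Price of Exact Download Limits in Co-operative Data Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the caching model of Jaiswal, Majumder, Naidu and Shrivastava, end-nodes with limited storage and tiered broadband plans serve one another's requests. Their algorithms enlarge the storage and upload limits by constant factors and leave the download limits unchanged. We determine how far such a guarantee can go when the traffic that fills the caches is billed like all other traffic. We consider one epoch, unit-size objects, and new copies supplied by the server.

With $n$ caches, no polynomial-time algorithm has a finite approximation ratio at storage blow-up $(1-\epsilon)\ln n/\ln\ln n$, unless P = NP. This holds even if all upload limits grow by any fixed polynomial factor. The leading constant is sharp. For polynomially many requests, we give a randomized constant-factor approximation with storage blow-up $(1+o(1))\ln n/\ln\ln n$ and constant blow-ups in the upload limits of the caches and the server. Neither upload blow-up can be dropped, even with unlimited storage. Finally, the storage bound survives every constant download blow-up below 2, and falls to a constant at 2.

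## I. Introduction

A provider of bulk video can lower its bill by using equipment that its customers already own. A set-top box that holds a film can play it at home for free, and can also send it to other homes. Its owner's broadband plan includes a monthly allowance, so much of this traffic costs nothing.

Jaiswal et al. [1] turned this setting into an optimization problem. A coordinator predicts the requests of the coming epoch, places objects in the caches, and routes the remaining requests. The problem is NP-hard, so they give multi-criteria approximations. A cache with storage $s_i$ and upload limit $u_i$ is allowed storage $5s_i+2$ and upload $8u_i+4\tau_{\max}$, where $\tau_{\max}=\max_i u_i/s_i$. Download limits are not enlarged. Instead, each cache spends extra storage on its own most requested objects.

This handles the downloads caused by requests. However, two further facts matter once the caches have to be filled:

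- A cache must download an object before it can serve that object to others. If its own users do not want the object, extra storage cannot recover that download.
- Storing a popular object lowers the downloads of a cache, but costs the server a transfer.

Placement traffic is part of the problem in [1], whose NP-hardness proof charges it to the download limits. Their algorithm for the full problem, however, optimizes a simpler objective that charges new copies only to the server. We do not contradict their bound for that objective. We ask what can be guaranteed for the actual bill.

### A. Contributions

All results concern one epoch, unit-size objects, and copies supplied by the server. The lower bounds assume P ≠ NP, or NP ⊄ BPP for randomized algorithms.

- We prove that no finite approximation ratio is possible with storage blow-up $(1-\epsilon)\ln n/\ln\ln n$. This holds with any fixed polynomial upload blow-up and any constant download blow-up below 2 (Theorem V.1). Thus the guarantee of [1] cannot be extended to the full bill, whatever its constants.
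- We show that the bound is sharp when the number of requests is polynomial in $n$. A randomized algorithm achieves a constant ratio with storage blow-up $(1+o(1))\ln n/\ln\ln n$, constant upload blow-ups at the caches and the server, and unchanged download limits (Theorem VI.1).
- With unchanged download limits, we show that both upload blow-ups are needed, even if storage is unlimited. The server needs a factor bounded away from 1, and the caches need at least $e/(e-1)$ (Theorems V.2 and V.3).
- If download limits are doubled, we show that all the other blow-ups can be constant (Theorem VI.2).

## II. RoadMap

Section III defines the problem, and Section IV discusses earlier work. Section V proves the lower bounds. Section VI gives the matching algorithm, and Section VII concludes. Two proofs are deferred to the appendix.

## III. System Model and Problem Formulation

### A. Problem Formulation

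There are $n$ caches, numbered $1,\dots,n$, and a server, numbered $0$, which holds all $m$ objects. Table I lists the input. Demands and limits are nonnegative integers, and prices are nonnegative rationals.

**Table I. List of Symbols**

| Symbol | Meaning |
|---|---|
| $s_i,\ u_i,\ d_i$ | storage, upload and download limits of cache $i$ |
| $\beta_i$ | price per download beyond $d_i$ |
| $u_0,\ \alpha_0$ | upload limit of the server, and price per upload beyond it |
| $r_{ik}$ | number of requests for object $k$ at cache $i$ |
| $Y_i$ | contents of cache $i$ from the previous epoch, at most $s_i$ objects |
| $R$ | $\max\{16,\sum_{i,k}r_{ik}\}$ |

A solution gives cache $i$ a set $Y_i'$ of at most $s_i$ objects. Each object of $Y_i'\setminus Y_i$ is a *new copy* and is sent by the server. A request for a locally stored object is free. Every other request is served by the server or by a cache that holds the object.

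Cache $i$ may serve at most $u_i$ requests of other caches. As in [1], this limit is a hard constraint, because excess uploads are cheaper at the server.

The download of cache $i$ is
$$\hat d_i=|Y_i'\setminus Y_i|+\sum_{k\notin Y_i'}r_{ik}.$$
The *server load* $\hat u_0$ is the number of new copies plus the number of requests that the server serves. We write $x^+=\max\{x,0\}$.

**Data Placement Problem:** Find a solution that minimizes
$$\alpha_0(\hat u_0-u_0)^+ +\sum_{i=1}^n\beta_i(\hat d_i-d_i)^+ .$$

Let OPT be the minimum. A *blow-up* $(a,b,c,g)$ replaces the limits by $as_i$, $bu_i$, $cd_i$ and $gu_0$. The value $a=\infty$ removes the storage limits. An algorithm with this blow-up solves the enlarged instance, and its cost there is compared with OPT of the original instance.

We call a blow-up *insufficient* if it is NP-hard to distinguish instances with $\mathrm{OPT}=0$ from instances whose enlarged version has no solution of cost zero. An insufficient blow-up allows no finite ratio in polynomial time, unless P = NP.

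### B. Solution Approach

Download limits fix how many objects the well-connected caches can hold. The remaining objects must be stored wherever they are requested. The coordinator must therefore select a prescribed number of objects so that no cache wants many of them. We need the following form of hardness for this selection task. Its proof is in Appendix A.

**Lemma III.1.** *Fix $\epsilon>0$. Consider a set $O$, a family $\mathcal F$ of at least $|O|$ subsets of $O$ with repetitions allowed, and integers $K\le|O|$ and $\lambda>(1-\epsilon)\ln N/\ln\ln N$, where $N=|O|+|\mathcal F|$. It is NP-hard to distinguish the following cases.*

- *YES: some $I\subseteq O$ of size $K$ meets every member of $\mathcal F$ in at most one element.*
- *NO: every $I\subseteq O$ of size at least $K$ meets some member of $\mathcal F$ in at least $\lambda$ elements.*

Most of the work lies in showing that the general problem, with its interacting storage, upload and download limits, needs no more storage than this special case.

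## IV. Related Work

The closest work is [1], which introduced the combination of tiered prices and free local service. Its authors prove NP-hardness and suggest that constant-factor approximation without blow-up is hard. They give no lower bound on the blow-up itself, and we know of no later published one.

Baev, Rajaraman and Swamy [2] study data placement with metric access costs; see Etesami [3] for recent progress. Guha and Munagala [4] add limits on the load of a cache and obtain constant blow-ups. Placement on parallel disks [5] and class-constrained knapsacks [6] also combine storage and load limits. None of these models has a download allowance shared by requests and new copies.

The task in Lemma III.1 is a case of the *min-max selecting items* problem. Kasperski, Kurpisz and Zieliński [7] rule out every constant ratio for it. Doerr [8] gives an $O(\log N/\log\log N)$-approximation and an integrality gap of the same order. We use the lemma as a tool, and include a proof because we need its leading constant. The proof follows the pattern of Feige's set cover reduction [9], starting from the label cover theorem of Dinur and Steurer [10], which builds on Moshkovitz and Raz [11].

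Our algorithm borrows several ideas. Storing the most requested objects locally comes from [1]. Cutting sorted fractional assignments into slots is due to Shmoys and Tardos [12]. The configuration LP and the separation of large and small pieces follow Bansal and Sviridenko [13]. Measuring interference only from smaller configurations appears in Bamas, Garg and Rohwedder [14]. Their matching theorem loses a factor $O(\log\log n)$. We need only nested counting constraints, and for these we lose a constant.

## V. Lower Bounds for the Data Placement Problem

The instances in the three theorems below have initially empty caches, unit prices, and $R\le n^{O(1)}$. Throughout, $\kappa$ is an arbitrary fixed positive integer.

### A. Storage

**Theorem V.1.** *For all constants $\epsilon\in(0,1)$ and $c\in[1,2)$, the blow-up*
$$\Big((1-\epsilon)\frac{\ln n}{\ln\ln n},\ n^\kappa,\ c,\ n^\kappa\Big)$$
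*is insufficient. This holds even if $u_i=s_i\ge1$ for every cache.*

*Proof.* Take a large instance of Lemma III.1. The objects are the elements of $O$, so $m=|O|$. Put $n=|\mathcal F|+m-K$, which lies between $m$ and $N$. Put $W=2n^{\kappa+1}+1$ and $u_0=n$. There are two kinds of caches.

- Each $F\in\mathcal F$ has a *client* with $s=u=1$ and $d=mW$. It makes $W$ requests for each object of $F$.
- There are $m-K$ *helpers*, each with no requests, $s=u=nW$ and $d=1$.

In the YES case, put each object outside $I$ on its own helper, which serves all requests for it. Each client stores the object of $I$ that it requests, if there is one. The server load is at most $n$, so the cost is zero.

In the NO case, suppose that the enlarged instance has a solution of cost zero. Since $c<2$, each helper holds at most one object. At least $K$ objects are therefore on no helper, and some client requests at least $\lambda$ of them.

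This client stores fewer than $\lambda$ objects. Hence at least $W$ of its requests are served by other clients or by the server. Their enlarged upload limits total at most $2n^{\kappa+1}<W$, a contradiction. ∎

Here $\tau_{\max}=1$, so the limits allowed in [1] amount to blow-ups of at most 7 and 12.

The obstacle does not depend on a zero optimum. Take $c=1$, and change the instance to have $u_0=0$ and $\beta_i=W$. The YES cost is then at most $n$, while the NO cost after blow-up is at least $W-n^{\kappa+1}>n^{\kappa+1}$.

### B. The Upload Limit of the Server

We use the following fact [15]. For some $\eta>0$, given a cubic graph and an integer $K$, it is NP-hard to distinguish whether the minimum vertex cover has size at most $K$ or more than $(1+\eta)K$.

**Theorem V.2.** *The blow-up $(\infty,\ n^\kappa,\ 1,\ 1+\eta/4)$ is insufficient.*

*Proof.* Let the graph be $(V,E)$. Every cover has size at least $|E|/3$, so we may assume $K\ge|E|/3$. The objects are the vertices. Put $n=|E|+1$, $W=n^{\kappa+1}+1$ and $u_0=|E|+K$.

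Each edge has a client with $s=u=1$ and $d=W+1$, which makes $W$ requests for each endpoint. One helper has no requests and has $s=u=d=2W|E|$.

Given a cover of size at most $K$, store it on the helper. Each client stores one endpoint, chosen so that the other is in the cover. This costs zero.

Conversely, take a zero-cost solution of the enlarged instance. Since $2W>W+1$, every client stores an endpoint. Mark one such copy per client, and let $v$ be the other endpoint of that client's edge.

Either the client also stores $v$, or its $W$ requests for $v$ exceed the combined uploads of all clients. In the second case, the helper stores $v$ or the server serves a request for $v$. In every case the server makes an unmarked transfer of $v$.

The objects with an unmarked transfer thus form a vertex cover. In the NO case,
$$\hat u_0>|E|+(1+\eta)K\ge(1+\eta/4)u_0,$$
because $u_0\le4K$. This contradicts zero cost. ∎

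### C. The Upload Limits of the Caches

Feige's reduction for maximum coverage [9, Section 5] gives the following for each $\epsilon>0$. The input consists of $m$ sets of equal size $D$ in a universe of size $KD$. It is NP-hard to distinguish whether $K$ of them partition the universe, or every $K$ of them cover at most $(1-1/e+\epsilon)KD$ elements.

**Theorem V.3.** *For all constants $1\le b<e/(e-1)$ and $g\ge1$, the blow-up $(\infty,b,1,g)$ is insufficient.*

*Proof.* Choose $\epsilon>0$ with $b(1-1/e+\epsilon)\le1-\epsilon$. The objects are the sets. Put $W=\lceil3gm/\epsilon\rceil$ and $u_0=mD+m$.

- Each element has a *relay* with $s=m$ and $u=W$. It requests each set containing the element once, and its download limit equals its number of requests.
- Each object has $DW$ *viewers* with $s=d=1$ and $u=0$. Each requests that object once.
- One helper has no requests, $s=m$, $u=mDW$ and $d=m-K$.

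Given a partition, let each relay store everything it requests. The relays serve the viewers of the $K$ sets in the partition. The helper stores and serves the other objects. This costs zero.

In the NO case, suppose that the enlarged instance has a zero-cost solution. A relay downloads each requested object at least once, so it holds no other object. Choose $K$ objects that the helper does not hold.

Their viewers need $KDW$ transfers. The relays that can hold these objects supply at most $bW(1-1/e+\epsilon)KD\le(1-\epsilon)KDW$ of them. Hence $\hat u_0\ge\epsilon KDW>gu_0$, a contradiction. ∎

## VI. Solution for the Data Placement Problem

### A. Overall Approach

We first keep all old contents $Y_i$, using $s_i$ extra storage, and set $r_{ik}=0$ for $k\in Y_i$. There is still a solution of cost at most OPT with at most $s_i$ new copies at each cache $i$.

Call a new copy of $k$ at $i$ *native* if $r_{ik}\ge1$, and *foreign* otherwise. A native copy never increases the download of its cache. A foreign copy increases it by one, so foreign copies are the resource that we cannot blow up.

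We round the foreign copies of an LP solution first, losing at most half an object at each scale of demand. We then choose native copies so that the remaining demand fits this supply. Both stages use a standard tool. Recall that a family of sets is *laminar* if any two members are nested or disjoint.

**Lemma VI.1.** *Let $x\ge0$ be a rational vector on a finite set, and take two laminar families on that set. In polynomial time one can sample an integer vector $X\ge0$ with mean $x$, such that $X(A)\in\{\lfloor x(A)\rfloor,\lceil x(A)\rceil\}$ whenever $A$ is a singleton or belongs to either family.*

*Proof.* The incidence matrix of two laminar families is totally unimodular [16, Chapter 41]. The stated bounds therefore define an integral polytope containing $x$. Write $x$ as a convex combination of its vertices, and sample one. ∎

Suppose that the elements of a set $A$ have sizes in $[0,w]$. The *size chain* of $A$ consists of the sets $\{e\in A:\text{size}(e)\ge t\}$. If one family contains this chain, the total size chosen from $A$ is within $w$ of its mean. This follows by integrating the rounding error over $t\in(0,w]$.

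### B. LP Formulation

A *configuration* of object $k$ is a pair $(S,w)$. Here $S\subseteq\{i\ge1:k\notin Y_i\}$ is the set of caches that get a new copy. The nonnegative integers $w_0,\dots,w_n$ are the numbers of requests served by the nodes. We require
$$\sum_{i\ge0}w_i=L,\qquad\text{where } L=\sum_{j\notin S}r_{jk}.$$
For $i\ge1$ we also require $w_i\le u_i$, and $w_i=0$ unless $i\in S$ or $k\in Y_i$. Note that $L$ depends only on the native copies.

Let $D_i(p)$ be the download of cache $i$ when its new copies are its $p$ most requested objects. Here $p$ is at most $s_i$ and at most the number of objects that $i$ requests. Storing $k$ saves $r_{ik}-1\ge0$ downloads, so $D_i$ is nonincreasing and convex. A cache with $p$ native and $t$ foreign copies downloads at least $D_i(p)+t$.

The LP chooses a distribution $\mu_k$ on the configurations of each object. It also chooses, for each cache, a distribution on pairs $(p_i,t_i)$ with $0\le t_i\le\min\{s_i,m\}$. Write $\bar p_i$ and $\bar t_i$ for their means. The constraints for cache $i$ are
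$$\sum_{k:r_{ik}\ge1}\Pr_{\mu_k}[i\in S]=\bar p_i,\qquad \sum_{k:r_{ik}=0}\Pr_{\mu_k}[i\in S]=\bar t_i,$$
$$\bar p_i+\bar t_i\le s_i,\qquad \sum_k\mathbb E_{\mu_k}[w_i]\le u_i .$$
The objective is to minimize $\alpha_0(\Lambda-u_0)^++\Pi$, where
$$\Lambda=\sum_k\mathbb E_{\mu_k}\big[|S|+w_0\big],\qquad \Pi=\sum_i\Pi_i,\qquad \Pi_i=\beta_i\,\mathbb E\big[(D_i(p_i)+t_i-d_i)^+\big].$$
Its optimum is at most OPT.

The LP has polynomially many constraints. To separate its dual, we minimize a linear function over the configurations of one object. The only constraint that couples the nodes is
$$\sum_{i\in S}r_{ik}+\sum_iw_i=\sum_jr_{jk}.$$
A dynamic program over the nodes and this running total solves the problem in time polynomial in the input size and $R$. The ellipsoid method thus gives an optimal solution of polynomial support, which we now fix.

A configuration has *level* $0$ if its foreign copies serve at most $L/2$ requests. Otherwise its level is the integer $h\ge1$ with $2^{h-1}\le L<2^h$. Levels are at most $H=\lfloor\log_2R\rfloor+1$. For $h\ge1$, put
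$$T_h=\sum_k\Pr_{\mu_k}[\text{level}\ge h].$$

### C. Rounding the Foreign Copies

A *slot* is room for one new copy at a cache, together with a number called its capacity. A *bundle* is a set of slots, possibly at different caches, that will all hold the same object.

**Lemma VI.2.** *We can randomly choose integers $p_i^*,t_i^*\le s_i$, give cache $i$ exactly $t_i^*$ slots of total capacity at most $2u_i$, and form disjoint bundles with levels in $\{1,\dots,H\}$, such that:*

*(a) A bundle of level $h$ has total capacity at least $\omega_h=2^h/32$.*

*(b) The number $Q_h$ of bundles of level at least $h$ is not random, and $Q_h\ge T_h-1/2$.*

*(c) $\mathbb E\sum_i(p_i^*+t_i^*)\le8\Lambda$ and $\mathbb E\sum_i\beta_i(D_i(p_i^*)+t_i^*-d_i)^+\le5\Pi$.*

*Proof.* **Slots.** A foreign copy at $i$ in a configuration is a *piece*. Its size is $w_i$, and its mass is the probability of the configuration.

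Sort the pieces at $i$ by decreasing size. Cut their mass into $\lfloor\bar t_i\rfloor$ slots of mass 1 and a last slot of mass $v_i=\bar t_i-\lfloor\bar t_i\rfloor$, omitted if $v_i=0$. The capacity of a slot is the largest size in it. The first capacity is at most $u_i$, and each later one is at most the mean size in the preceding slot. The capacities therefore total at most $2u_i$.

Keep every slot of mass at least $1/4$. Keep each remaining slot with probability $4v_i$, applying Lemma VI.1 to the chain of all these slots ordered by capacity. Let $t_i^*$ be the number kept at $i$.

For $x>0$, let $G(x)$ be the total mass of pieces of size at least $x$. These pieces lie in slots of capacity at least $x$. Since $\lfloor4V\rfloor\ge V-1/4$ for all $V\ge0$,
$$\#\{\text{kept slots of capacity}\ge x\}\ge G(x)-1/4. \tag{1}$$

**Bundles.** We describe each bundle by a list of desired capacities, called *wishes*. Call a configuration of level $h\ge1$ *single* if it has a piece of size at least $\omega_h$, and *split* otherwise. Write $T_h=T_h'+T_h''$ for the single and split contributions.

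From the single configurations, create bundles so that exactly $\lceil T_h'-1/4\rceil$ have level at least $h$, for every $h$. Such a bundle of level $h$ has one wish, of size $\omega_h$. Let $G'(x)$ be the part of $G(x)$ due to single configurations. Since $T_h'\le G'(x)$ whenever $\omega_h\ge x$, fewer than $G'(x)+3/4$ of these wishes have size at least $x$.

Lay the split configurations on $(0,T_1'']$ by decreasing level. Each occupies a left-open, right-closed interval whose length is its probability. For each integer $j\ge0$ with $j+1/4\le T_1''$, create a bundle for the window $(j,j+1/4]$. Its level is the smallest level in the window. At least $T_h''-1/4$ of these bundles have level at least $h$, which proves (b).

Consider a window of level $h$, and let $F(x)$ be the mass of its pieces of size at least $x$. A configuration of level $h'\ge h$ in it has pieces smaller than $\omega_{h'}$, with total size more than $2^{h'}/4$. Truncating these pieces at $\omega_h$ retains at least a fraction $2^{h-h'}$ of each, and hence a total of at least $8\omega_h$. The window has mass $1/4$, so
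$$\int_0^{\omega_h}F(x)\,dx\ge2\omega_h .$$
Give the bundle exactly $\lfloor F(x)\rfloor$ wishes of size at least $x$, for every $x>0$. Their total size is at least $\int_0^{\omega_h}(F(x)-1)\,dx\ge\omega_h$.

The windows are disjoint, so together they have at most $G(x)-G'(x)$ wishes of size at least $x$. In all, fewer than $G(x)+3/4$ wishes have size at least $x$. By (1) and integrality, there are at least as many kept slots of capacity at least $x$. Matching wishes to slots in decreasing order proves (a).

**Cost.** If $t_i^*=0$, draw $p_i^*$ independently from the LP distribution of $p_i$. Otherwise put $p_i^*=\lceil\bar p_i\rceil\le\bar p_i+t_i^*$. Since $\mathbb Et_i^*\le4\bar t_i$, we have $\mathbb E(p_i^*+t_i^*)\le\bar p_i+8\bar t_i$. Summing gives the first bound in (c).

The case $t_i^*=0$ contributes at most $\Pi_i$ to the expected penalty. For the other case, put
$$\phi(t)=\beta_i\big(D_i(\lceil\bar p_i\rceil)+t-d_i\big)^+.$$
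This function is linear between consecutive integers. The variable $t_i^*$ equals $\lfloor\bar t_i\rfloor+1$ with probability $\min\{1,4v_i\}\in[v_i,4v_i]$, and equals $\lfloor\bar t_i\rfloor$ otherwise. Hence $\mathbb E\phi(t_i^*)\le4\phi(\bar t_i)$.

Finally, $\mathbb ED_i(p_i)\ge D_i(\lceil\bar p_i\rceil)$ because $D_i$ is convex and nonincreasing. Jensen's inequality then gives $\phi(\bar t_i)\le\Pi_i$. ∎

### D. Rounding the LP

Put $\delta=1/2000$, $\Gamma=2/\delta$ and $\gamma=\lceil4\ln(10H)\rceil$. Let
$$z_k=\Pr_{\mu_k}[\text{level }0],\qquad q_k=\min\{1,z_k/\delta\}.$$
Object $k$ is *sure* if $z_k\ge\delta$, and *doubtful* otherwise. We write $z(A)$ and $q(A)$ for sums over a set $A$ of objects.

We prepare two ways to serve an object. The first uses no foreign copy. If $z_k>0$, let $M_k$ be a median of $L$ conditioned on level 0. Let $\mu_k^-$ be $\mu_k$ conditioned on level 0 and $L\le M_k$, and define $\mu_k^+$ likewise with $L\ge M_k$. Both events have probability at least $z_k/2$, so pointwise
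$$q_k\mu_k^\pm\le\Gamma\mu_k. \tag{2}$$
We will take local copies from $\mu_k^-$ and uploaders from $\mu_k^+$.

In each configuration of $\mu_k^+$, discard the flows $w_i$ of foreign copies. The other flows total at least $M_k/2$; scale them down to total exactly $M_k/2$. Let $f_{ik}$ be the mean scaled flow of node $i$. Then
$$\sum_{i\ge0}f_{ik}=\frac{M_k}2,\qquad\text{and for } i\ge1,\quad f_{ik}\le u_i,\quad \sum_kq_kf_{ik}\le\Gamma u_i. \tag{3}$$
Put $y_{ik}=\Pr_{\mu_k^+}[i\in S]$. If $z_k=0$, set $M_k=f_{ik}=y_{ik}=0$.

The second way uses a bundle. For a doubtful object, sort its configurations of positive level by increasing level. Take the first $1/8$ of probability mass and multiply it by 8. This gives a distribution $\nu_k\le8\mu_k$. Let $\ell_k$ be the largest level in its support. On levels $1,\dots,\ell_k-1$ we have $\nu_k=8\mu_k$.

The algorithm has six steps.

**(Step 1)** Apply Lemma VI.2. Cache $i$ stores its $p_i^*$ most requested objects.

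**(Step 2)** *Try* each object independently with probability $q_k$, and let $\xi_k$ indicate that $k$ is tried. Order the doubtful objects by nondecreasing $M_k$, and write $\prec$ for this order. Cache $i$ is *crowded* for a doubtful object $k$ if
$$\sum_{k'\prec k}\xi_{k'}f_{ik'}>8\Gamma u_i .$$
The server is never crowded, and no cache is crowded for a sure object. Object $k$ is *blocked* if more than half of $\sum_if_{ik}$ lies on caches that are crowded for it. *Accept* every tried object that is not blocked. In particular, all sure objects are accepted.

**(Step 3)** Independently draw one configuration from $\mu_k^-$ for each tried object, and $\gamma$ configurations from $\nu_k$ for each doubtful object. Give each of the latter draws weight $1/\gamma$, and apply Lemma VI.1. One family groups the draws by object. The other consists of the sets of draws of level at least $h$. This *selects* one draw per doubtful object.

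Each accepted object gets the native copies of its draw from $\mu_k^-$. Every other object gets the native copies of its selected draw.

**(Step 4)** Give each unaccepted object its own bundle, of level at least that of its selected draw. Report failure if this is impossible. Store the object in every slot of its bundle, and let each slot serve up to 32 times its capacity.

**(Step 5)** Create an *offer* for each accepted object $k$, each configuration of $\mu_k^+$, and each node $i\ge0$ that has positive scaled flow in it and is not crowded for $k$. The size of the offer is that flow. Its weight is four times the probability of the configuration under $\mu_k^+$.

Let $N_{ik}$ count the draws for $k$ in Step 3 that have $i\in S$, and put
$$Z_{ik}=\min\{1,\ N_{ik}+4\xi_ky_{ik}\}.$$
An offer for $k$ at cache $i$ is *light* if $k\notin Y_i$ and $Z_{ik}<1$.

Round the weights by Lemma VI.1. The first family contains the size chain of each object's offers. The second contains two size chains per cache, one for its light offers and one for its other offers. Each chosen offer, counted with multiplicity, may serve twice its size. Its cache receives a copy of the object if it lacks one, and this copy is native.

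**(Step 6)** Route the requests by an integral minimum-cost flow. Give cache $i$ upload capacity $100\Gamma u_i$, and minimize the number of requests sent to the server.

The next lemma says that blocking removes few objects. Its proof is in Appendix B.

**Lemma VI.3.** *Let $A$ be a fixed set of doubtful objects with $q(A)>0$. With probability at least $1-17/q(A)$, at least $q(A)/4$ objects of $A$ are accepted.*

We use it to show that the bundles suffice.

**Lemma VI.4.** *Step 4 fails with probability less than $1/5$.*

*Proof.* It is enough that, for every $h\ge1$, at most $Q_h$ unaccepted objects have a selected draw of level at least $h$. Such objects belong to
$$A_h=\{k\text{ doubtful}:\ell_k\ge h\}.$$
Put $\Delta_h=|A_h|-Q_h$. Only levels with $\Delta_h\ge1$ need attention.

Let $X_h=\sum_{k\in A_h}\Pr_{\mu_k}[1\le\text{level}<h]$. Then $T_h\ge|A_h|-z(A_h)-X_h$, so Lemma VI.2(b) gives
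$$z(A_h)+X_h\ge\Delta_h-\tfrac12\ge\Delta_h/2 .$$
One of the following two cases therefore holds.

*Case 1: $z(A_h)\ge\Delta_h/4$.* Group these levels by the integer $j\ge0$ for which $2^j\le4z(A_h)<2^{j+1}$. The sets $A_h$ are nested. Apply Lemma VI.3 to the smallest set in each group. The total failure probability is at most $\sum_j68\delta2^{-j}=136\delta<1/10$.

When none of these applications fails, each such $A_h$ contains at least $z(A_h)/(8\delta)\ge\Delta_h$ accepted objects. At most $Q_h$ of its objects remain.

*Case 2: $X_h\ge\Delta_h/4$.* Count the draws from $\nu_k$, over $k\in A_h$, that have level below $h$. This is a sum of independent indicators with mean $8\gamma X_h\ge2\gamma\Delta_h$. By the Chernoff bound, it is at least $\gamma\Delta_h$ except with probability $e^{-\gamma/4}\le1/(10H)$.

When it is, the draws of level at least $h$ have total weight at most $|A_h|-\Delta_h=Q_h$. Since $Q_h$ is an integer, at most $Q_h$ of them are selected. A union bound over the $H$ levels completes the proof. ∎

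We can now state the upper bound.

**Theorem VI.1.** *There are an absolute constant $C$ and a randomized algorithm, with running time polynomial in the input size and $R$, such that the following holds for every $\theta\ge2$. With probability at least $1/2$, the algorithm finds a solution of cost at most $C\cdot\mathrm{OPT}$ with blow-ups $b=g=C$ and $c=1$, in which cache $i$ stores at most*
$$\frac{C\theta s_i\ln\ln R+\ln n}{\ln\theta}$$
*objects, and none if $s_i=0$. In particular, for $R\le n^{O(1)}$ the storage blow-up is $(1+o(1))\ln n/\ln\ln n$.*

*Proof.* **Requests.** Suppose that Step 4 succeeds. An unaccepted object whose selected draw has level $h$ has fewer than $2^h$ non-local requests. Its bundle can serve at least $32\omega_h=2^h$.

An accepted object has at most $M_k$ non-local requests. It is not blocked, so the weighted total size of its offers is at least $4\cdot M_k/4=M_k$. Each offer has size at most $M_k/2$. The chosen offers therefore have total size at least $M_k/2$, and can serve $M_k$ requests.

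**Uploads.** The slots at cache $i$ serve at most $64u_i$ requests. Now sum $f_{ik}$ over the accepted objects for which $i$ is not crowded. Sure objects contribute at most $\Gamma u_i$, by (3). Doubtful objects contribute at most $(8\Gamma+1)u_i$, as one sees by considering the last of them.

The offers at $i$ thus have weighted total size at most $40\Gamma u_i$. Rounding two size chains adds at most $2u_i$. The total upload is at most $(80\Gamma+68)u_i\le100\Gamma u_i$.

These flows give a fractional routing. By integrality of minimum-cost flow, Step 6 sends no more requests to the server than this routing does.

**Cost.** We bound the expected server load using Lemma VI.2(c), the bound $\nu_k\le8\mu_k$, and (2). Note that a selected draw has marginal distribution $\nu_k$.

| Source of server transfers | Expected number, at most |
|---|---|
| Step 1 and the slots | $8\Lambda$ |
| selected draws | $8\Lambda$ |
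| draws from $\mu_k^-$ | $\Gamma\Lambda$ |
| copies and server flows of chosen offers | $8\Gamma\Lambda$ |

The sum is at most $10\Gamma\Lambda$. Further native copies cannot increase a download, so $\hat d_i\le D_i(p_i^*)+t_i^*$. The expected download penalty is therefore at most $5\Pi$.

By Markov's inequality, except with probability $1/5$, the server load is at most $100\Gamma\Lambda$ and the penalty is at most $50\Pi$. For any $C\ge100\Gamma$, the cost in the enlarged instance is then at most
$$\alpha_0(C\Lambda-Cu_0)^++50\Pi\le C\cdot\mathrm{OPT}.$$

**Storage.** Old contents, Step 1 and the slots use at most $3s_i$.

The light offers for $k$ at $i$ have total weight at most $Z_{ik}$. Hence at most $\lceil\sum_{k:Z_{ik}<1}Z_{ik}\rceil$ light offers are chosen at $i$. Every other copy placed in Steps 3 and 5 has $Z_{ik}=1$. These two steps therefore use at most $\lceil\sum_kZ_{ik}\rceil$ storage.

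For fixed $i$, the variables $Z_{ik}\in[0,1]$ are independent. Their total mean is at most $\rho s_i$, where $\rho=8\gamma+5\Gamma=O(\ln\ln R)$. If $s_i=0$, nothing is stored. In general, $\theta^Z\le1+(\theta-1)Z$ on $[0,1]$, so
$$\mathbb E\,\theta^{\sum_kZ_{ik}}\le e^{\theta\rho s_i}.$$
By Markov's inequality and a union bound, except with probability $1/10$, every cache satisfies
$$\sum_kZ_{ik}\le\frac{\theta\rho s_i+\ln(10n)}{\ln\theta}.$$
This gives the stated storage bound for a large enough $C$. The total failure probability is less than $1/5+1/5+1/10=1/2$.

For $R\le n^{O(1)}$, take $\theta=\ln n/(\ln\ln n)^2$. Then $\theta\ln\ln R=o(\ln n)$ and $\ln\theta=(1-o(1))\ln\ln n$. ∎

### E. Doubling the Download Limits

**Theorem VI.2.** *For an absolute constant $C'$, a solution of cost at most $C'\cdot\mathrm{OPT}$ with blow-up $(C',C',2,C')$ can be found with probability at least $1/2$, in time polynomial in the input size and $R$.*

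*Proof.* We modify the algorithm as follows.

Duplicate every kept slot and every bundle. Each $k\in A_h$ has level at least $h$ with probability at least $1-\delta-1/8\ge3/4$ under $\mu_k$. Hence $Q_h\ge3|A_h|/4-1/2$, and integrality gives $2Q_h\ge|A_h|$. Every doubtful object can thus receive a bundle of level at least $\ell_k$. Accept only the sure objects.

Make no draws in Step 3. Instead, place each native copy that has probability at least $1/2$ under $\mu_k^-$ for a sure object, or under $\nu_k$ for a doubtful one. The non-local demand is then at most twice the mean of $L$ under that distribution. Doubling the flows in Steps 4 and 5 serves it. These copies number at most $2(8+\Gamma)s_i$ at cache $i$, and at most $2(8+\Gamma)\Lambda$ in total.

In Step 5, call an offer light whenever $k\notin Y_i$. By (2), at most $4\Gamma s_i$ light offers are chosen at $i$. Storage, uploads and expected server load are now $O(s_i)$, $O(u_i)$ and $O(\Lambda)$.

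Finally, $\hat d_i\le2(D_i(p_i^*)+t_i^*)$. The expected penalty against the limits $2d_i$ is therefore at most $10\Pi$. Markov's inequality finishes the proof as before. ∎

## VII. Conclusions

Billing the traffic that fills the caches changes what resource augmentation can achieve. With unchanged download limits and polynomially many requests, the storage blow-up needed for a finite ratio is $(1\pm o(1))\ln n/\ln\ln n$, unless NP ⊆ BPP. The upload limits of both the caches and the server must also grow, and constant factors suffice for them.

Our constants are large, and the algorithm serves to show that the lower bound is sharp. Three questions remain: 1) the best constants for the two upload blow-ups, 2) the storage threshold when demands are exponentially large, and 3) whether the same upper bound holds when new copies may come from other caches.

## Appendix

### A. Proof of NP-Hardness (Lemma III.1)

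A *label cover* instance is a bipartite multigraph $(U,V,E)$ with an alphabet $\Sigma$. Each edge $f$ carries a possibly partial map $\pi_f:\Sigma\to\Sigma$. A labeling satisfies $f=(u,v)$ if $\pi_f$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

By [10, Corollary 1.4], for instances of size $M$ with $|\Sigma|\le M$, it is NP-hard to distinguish value 1 from value at most $(\log M)^{-7}$. Remove isolated vertices and repeat every edge $M$ times. The value is unchanged, all degrees are at least $M$, and $|E|\le M^2$.

**Construction.** Put $\lambda=\lceil B\ln M/\ln\ln M\rceil$, where $B$ is a large constant depending on $\epsilon$. Let $O=E\times\Sigma$ and $K=|E|$. The element $(e,\sigma)$ proposes the label $\sigma$ for the left endpoint of $e$.

A *probe* at $v\in V$ is a pair $(e,f)$ of edges with the same left endpoint, where $f$ ends at $v$. Let $\mathcal D_v$ choose $f$ uniformly at $v$, and then $e$ uniformly at the left endpoint of $f$. If $v$ is the right endpoint of a uniform edge, the resulting $e$ is uniform in $E$.

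Choose a prime $P$ between $2\lambda^2|E|^2$ and $4\lambda^2|E|^2$. For each $v$, build a table indexed by $\mathbb Z_P$ that lists each probe $(e,f)$ exactly $\lfloor P\,\mathcal D_v(e,f)\rfloor$ times. The other entries are blank, and form a fraction at most $1/(2\lambda^2)$ of the table.

By [17], one can construct $2^{O(\lambda)}\log M$ maps $\Sigma\to[\lambda]$ such that every set of at most $\lambda$ labels is mapped injectively by one of them. This takes time $2^{O(\lambda)}M^{O(1)}$. Compose these maps with all maps $[\lambda]\to[\lambda]$. The resulting family $\mathcal H$ realizes every prescription of values on at most $\lambda$ labels.

The family $\mathcal F$ has two kinds of sets.

1. For each $e\in E$, it contains $\{e\}\times\Sigma$.
2. For each $v\in V$, $x,y\in\mathbb Z_P$ and $\chi\in\mathcal H$, it contains the following set. For $t\in[\lambda]$, let $(e_t,f_t)$ be entry $x+ty$ of the table of $v$, ignoring blanks. Include $(e_t,\sigma)$ if $\pi_{f_t}(\sigma)$ is undefined or $\chi(\pi_{f_t}(\sigma))=t$.

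We have $|\mathcal F|\ge P^2\ge|O|$. For large $M$,
$$N\le M^{O(1)}\lambda^\lambda2^{O(\lambda)}\le M^{B+O(1)},$$
where the last implied constant is absolute. The reduction is therefore polynomial, and $\lambda>(1-\epsilon)\ln N/\ln\ln N$ once $B$ is large enough.

**Value 1.** Fix a labeling that satisfies all edges. Let $I$ pair each edge with the label of its left endpoint. Then $|I|=K$, and $I$ meets each set of the first kind once. In a set of the second kind, an element of $I$ can be included only through the index $t=\chi(\text{label of }v)$. There is at most one such element.

**Small value.** Let $|I|\ge K$, and put $I_e=\{\sigma:(e,\sigma)\in I\}$. We may assume that $|I_e|<\lambda$ for all $e$, since otherwise a set of the first kind suffices.

Choose $v$ as the right endpoint of a uniform edge, and choose $x,y$ uniformly. Let $Z=\sum_t|I_{e_t}|$, with blanks contributing zero. The average of $|I_e|$ over $E$ is at least 1, so each term has mean at least $1-1/(2\lambda)$. Thus $\mathbb EZ\ge\lambda-1/2$. Since $Z$ is an integer and $Z\le\lambda^2$,
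$$\Pr[Z\ge\lambda]\ge\frac1{2\lambda^2}.$$

Two distinct nonblank indices $t,t'$ *clash* if $e_t=e_{t'}$, or if $\pi_{f_t}(I_{e_t})$ meets $\pi_{f_{t'}}(I_{e_{t'}})$. Given $v$, their table positions are independent and uniform. A clash is therefore no more likely than it is for two independent draws from $\mathcal D_v$.

For such draws, the first event has probability at most $1/M$. Let $p$ be the probability of the second, and consider the following random labeling.

- Each left vertex picks a uniform incident edge $e$ and a uniform label in $I_e$.
- Each right vertex $v$ draws $(e',f')$ from $\mathcal D_v$ and takes the image under $\pi_{f'}$ of a uniform label in $I_{e'}$.

Undefined choices are made arbitrarily. This labeling satisfies an expected fraction at least $p/\lambda^2$ of the edges. Hence $p\le\lambda^2(\log M)^{-7}$.

For large $M$, the probability of any clash is at most
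$$\frac{\lambda^2}2\Big(\frac1M+\frac{\lambda^2}{(\log M)^7}\Big)<\frac1{2\lambda^2}.$$
So some choice of $v,x,y$ has $Z\ge\lambda$ and no clash. Take $\lambda$ distinct elements $(e_t,\sigma)$ of $I$ from this choice. Each of their defined projections arises from only one index $t$. Some $\chi\in\mathcal H$ sends every such projection to its index, and the corresponding set of $\mathcal F$ contains all $\lambda$ elements. ∎

### B. Proof of Lemma VI.3

For a doubtful object $k$, define
$$J_k=\sum_{i\ge1}\frac{2f_{ik}}{M_k}\sum_{k'\prec k}\frac{\xi_{k'}f_{ik'}}{u_i},\qquad J=\sum_{k\in A}q_kJ_k .$$
Terms with a zero denominator also have a zero numerator, and are omitted. A blocked object has $J_k>4\Gamma$. By (3), $\mathbb EJ_k\le\Gamma$, so $\mathbb EJ\le\Gamma q(A)$.

The variable $J$ is a nonnegative linear combination of the independent indicators $\xi_{k'}$. If $M_{k'}=0$, the coefficient of $\xi_{k'}$ is zero. Otherwise, since $M_k\ge M_{k'}$ for $k\succ k'$, the coefficient is at most
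$$\sum_{i\ge1}\frac{f_{ik'}}{u_i}\cdot\frac2{M_{k'}}\sum_kq_kf_{ik}\ \le\ \Gamma\sum_{i\ge1}\frac{2f_{ik'}}{M_{k'}}\ \le\ \Gamma .$$
Hence $\operatorname{Var}J\le\Gamma\,\mathbb EJ\le\Gamma^2q(A)$. By Chebyshev's inequality, $J\le2\Gamma q(A)$ except with probability $1/q(A)$. In that event, the blocked objects of $A$ have total $q$-weight at most $q(A)/2$.

Whether $k$ is blocked depends only on earlier indicators. The variables
$$\mathbf 1[k\text{ is not blocked}]\,(\xi_k-q_k),\qquad k\in A,$$
therefore have mean zero and are uncorrelated. Their total variance is at most $q(A)$. By Chebyshev's inequality again, their sum is at least $-q(A)/4$ except with probability $16/q(A)$.

When both events hold, the number of accepted objects in $A$ is at least $q(A)/2-q(A)/4=q(A)/4$. ∎
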